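\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ch}{\mathit{ch}}
\newcommand{\col}{\mathit{col}}

\title{On the complexity of finding symmetric-difference repairs for data-graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph database that violates its integrity constraints can be repaired by deleting data, by inserting data, or by doing both. For Reg-GXPath constraints, the first two options are intractable in general. We show that the third can be much easier. For every fixed set of \emph{shallow} constraints, we compute in polynomial time a consistent graph whose symmetric difference with the input is inclusion-minimal. Shallow constraints may use every positive operator of the language, may be conditioned on an edge, and may negate tests for the presence of an edge. If none of them ranges over all pairs of nodes, they may also negate one-step data inequality tests. This class contains a fixed set for which subset and superset repairs are both NP-hard to find and repairs are coNP-complete to recognize. Once two-step tests may be negated, finding a symmetric-difference repair is NP-hard for some fixed set. Using the PCP theorem, we show that it is hard under randomized reductions even for fixed node constraints of modal depth two. For relational databases, we obtain polynomial time for every fixed set of guarded disjunctive dependencies, and randomized hardness for a fixed unguarded set.
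\end{abstract}

\section{Introduction}

Graph databases store information both in their nodes and in the way these nodes are connected. Navigational languages such as Reg-GXPath~\cite{LMV} can refer to both, which makes them suitable for writing integrity constraints. When a database violates its constraints, one looks for a \emph{repair}: a consistent database that differs minimally from the given one~\cite{ABC}.

Abriola, Cifuentes, Mart\'inez, Pardal and Pin~\cite{ACMPP} studied the cost of finding a repair of a data-graph by deletions alone (a \emph{subset} repair) or by insertions alone (a \emph{superset} repair). They gave polynomial-time algorithms for certain negation-free constraints. They also showed that, for fixed constraints, the first task can be NP-hard and the second undecidable. They set aside \emph{symmetric-difference} repairs, which combine both operations, on the grounds that such repairs tend to have high complexity. For query answering, which quantifies over all repairs, this is well documented~\cite{BF,CFK}. We show that for finding one repair the extra freedom is an advantage.

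Consider the network in Figure~\ref{fig}. Its constraint says that two linked stations must each use exactly one of three channels, and not the same one. No channel has been assigned yet. Insertions cannot restore consistency, and deciding whether they can amounts to graph colouring. Deletions restore it only by removing every link. With both operations, we can assign four channels and give up one link, and no proper subset of these five changes suffices.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[s/.style={draw,circle,minimum size=6mm,inner sep=0pt},thick]
\node[s] (a) at (0,0) {}; \node[s] (b) at (1.6,0) {};
\node[s] (c) at (1.6,1.6) {}; \node[s] (d) at (0,1.6) {};
\draw (a)--(b)--(c)--(d)--(a)--(c) (b)--(d);
\node[s] (e) at (5,0) {1}; \node[s] (f) at (6.6,0) {2};
\node[s] (g) at (6.6,1.6) {3}; \node[s] (h) at (5,1.6) {1};
\draw (e)--(f)--(g)--(h) (e)--(g) (f)--(h);
\end{tikzpicture}
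\caption{An inconsistent network and a symmetric-difference repair of it.}
\label{fig}
\end{figure}

The difficulty in general is to guarantee minimality. It may be possible to undo a large group of changes when no small group can be undone, and detecting this is NP-hard. An efficient algorithm therefore cannot start from an arbitrary consistent graph and improve it. It must make its decisions in an order that rules out such groups.

Our contributions, all for fixed sets of constraints, are as follows.
\begin{itemize}
\item We define \emph{shallow} constraints and compute a symmetric-difference repair under them in polynomial time (Theorem~\ref{thm:main}). The class contains the whole positive fragment of Reg-GXPath and both sets of constraints that are proved NP-hard for subset repairs in~\cite{ACMPP}. It also contains one set for which subset and superset repairs are both hard to find and repairs are hard to recognize (Proposition~\ref{prop:onesided}).
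\item We show that one more step of navigation under negation makes the problem NP-hard (Theorem~\ref{thm:two}). Under randomized reductions, it is hard even for node constraints of modal depth two (Theorem~\ref{thm:pcp}), whereas those of modal depth one are shallow.
\item For relational databases, we show that the problem is in polynomial time for guarded disjunctive dependencies, and hard under randomized reductions without guards (Theorem~\ref{thm:rel}).
\end{itemize}

Section~\ref{sec:def} gives the definitions and Section~\ref{sec:comp} proves the results. Sections~\ref{sec:rel} and~\ref{sec:con} discuss related work and open questions.

\section{Definitions}\label{sec:def}

Let $\Sigma_e$ be a finite set of edge labels and $\Sigma_n$ a countable set of data values. Each node $v$ carries a value $D(v)\in\Sigma_n$, which we regard as part of its identity. There are infinitely many nodes of each value. A \emph{data-graph} $G$ consists of a finite set $V_G$ of nodes and a set of edges $(v,a,w)$ with $v,w\in V_G$ and $a\in\Sigma_e$. We identify $G$ with the set of its nodes and edges, called its \emph{facts}. This gives meaning to $\subseteq$, $\cup$, $\cap$ and the symmetric difference $\oplus$.

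The path expressions and node expressions of Reg-GXPath are
\begin{align*}
\alpha,\beta &::= \epsilon \mid \_ \mid a \mid a^- \mid [\varphi] \mid \alpha\beta \mid \alpha\cup\beta \mid \alpha\cap\beta \mid \alpha^* \mid \alpha^{n,m} \mid \overline{\alpha},\\
\varphi,\psi &::= c^= \mid c^{\neq} \mid \neg\varphi \mid \varphi\wedge\psi \mid \varphi\vee\psi \mid \dia{\alpha} \mid \dia{\alpha=\beta} \mid \dia{\alpha\neq\beta},
\end{align*}
where $a\in\Sigma_e$ and $c\in\Sigma_n$.

A path expression denotes a binary relation $\sem{\alpha}_G$ on $V_G$. The first five forms denote the identity, all edges, the $a$-edges, their converse, and the identity on the nodes that satisfy $\varphi$. The others denote composition, union, intersection, reflexive transitive closure, the union of the powers from $n$ to $m$, and complement.

A node $v$ satisfies $c^=$ if $D(v)=c$, and $c^{\neq}$ otherwise. It satisfies $\dia{\alpha}$ if it has an $\alpha$-successor. It satisfies $\dia{\alpha=\beta}$ (respectively, $\dia{\alpha\neq\beta}$) if it has an $\alpha$-successor and a $\beta$-successor with equal (respectively, different) values. We abbreviate $\overline{\alpha}\cup\beta$ by $\alpha\Rightarrow\beta$, and $\neg\varphi\vee\psi$ by $\varphi\Rightarrow\psi$. Expressions can be evaluated in polynomial time~\cite{LMV}.

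\paragraph{Consistency}
As in~\cite{ACMPP}, a data-graph $G$ is \emph{consistent} with a finite set $R$ of expressions, written $G\models R$, if each node expression of $R$ holds at all nodes and each path expression of $R$ holds at all pairs of nodes. In particular, the empty graph is consistent.

A \emph{step} is an expression $a$ or $a^-$. A \emph{label test} is an expression $\dia{\ell}$ or $\dia{\ell[\delta]}$, where $\ell$ is a step and $\delta$ is built from expressions $c^=$ and $c^{\neq}$ with $\wedge$ and $\vee$. A \emph{comparison test} is an expression $\dia{\epsilon=\ell}$, $\dia{\epsilon\neq\ell}$ or $\dia{\ell\neq\ell'}$, where $\ell$ and $\ell'$ are steps.

\begin{definition}[Shallow constraints]\label{def:shallow}
An expression is \emph{shallow} if it has no complement and applies $\neg$ only to label tests and comparison tests. A finite set $R$ is \emph{shallow} if it consists of
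\begin{itemize}
\item \emph{node constraints} $\varphi$,
\item \emph{edge constraints} $a\Rightarrow\alpha$, with $a\in\Sigma_e$, and
\item \emph{pair constraints} $\alpha$,
\end{itemize}
where all the expressions $\varphi$ and $\alpha$ are shallow, and where no comparison test is negated in $R$ if $R$ has a pair constraint.
\end{definition}

Star, intersection, nesting and data comparisons are unrestricted outside negation. We push negations inwards without comment.

\begin{example}
Every set of positive expressions, that is, expressions without negation or complement, is shallow. So is any set made of constraints like the following:
\begin{align*}
&\dia{\mathsf{type}[\mathit{paper}^=]}\Rightarrow\dia{\mathsf{cites}^*\,\mathsf{author}=\mathsf{reviewer}} &&\text{(a typed requirement)},\\
&\mathsf{cites}\Rightarrow[\dia{\mathsf{year}}]\,\mathsf{topic}\,\mathsf{broader}^*\,\mathsf{topic}^- &&\text{(a path inclusion)},\\
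&\neg\dia{\mathsf{accepted}}\vee\neg\dia{\mathsf{rejected}} &&\text{(disjointness)},\\
&\neg\dia{\mathsf{year}\neq\mathsf{year}} &&\text{(a single-valued attribute)}.
\end{align*}
The NP-hard set of~\cite[Theorem~11]{ACMPP} is positive. That of~\cite[Theorem~12]{ACMPP} consists of node constraints whose only negation expresses a single-valued attribute. Both are therefore shallow. An inclusion $ab\Rightarrow c$, with two steps on the left, is not.
\end{example}

\paragraph{Repairs}
We say that $H'$ is \emph{between} $G$ and $H$ if $G\cap H\subseteq H'\subseteq G\cup H$. This is equivalent to $G\oplus H'\subseteq G\oplus H$.

\begin{definition}[Repairs]
A \emph{symmetric-difference repair}, or \emph{$\oplus$-repair}, of $G$ with respect to $R$ is a consistent data-graph $H$ such that no other consistent data-graph is between $G$ and $H$. It is a \emph{subset repair} if $H\subseteq G$, and a \emph{superset repair} if $H\supseteq G$.
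\end{definition}

The last two notions agree with those of~\cite{ACMPP}. A subset repair always exists, and hence so does a $\oplus$-repair.

One could also let a node change its value, counting this as a deletion and an insertion of the value. Our results on $\oplus$-repairs are unaffected. If $H$ changes no value, then neither does any graph between $G$ and $H$, and the constraints in our lower bounds do not mention values.

\section{Computing repairs}\label{sec:comp}

Throughout this section $R$ is fixed, so all bounds concern data complexity.

\begin{center}
\fbox{\begin{minipage}{30em}
\textsc{Problem}: $\oplus$\textsc{-Repair}$(R)$

\textsc{Input}: A data-graph $G$.

\textsc{Output}: Some $\oplus$-repair of $G$ with respect to $R$.
\end{minipage}}
\end{center}

\subsection{Shallow constraints}

We first show that the neighbouring problems are hard for this class.

\begin{proposition}\label{prop:onesided}
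There is a shallow set $R_0$ for which finding a subset repair is NP-hard, deciding whether a superset repair exists is NP-hard, and deciding whether a given graph is a $\oplus$-repair is coNP-complete.
\end{proposition}

\begin{proof}
For $i\in\{1,2,3\}$ let $\ch_i=\dia{a_i}\wedge\bigwedge_{j\neq i}\neg\dia{a_j}$. The set $R_0$ consists of
\begin{align}
e&\Rightarrow\textstyle\bigcup_{i\neq j}[\ch_i]\,e\,[\ch_j],\label{c1}\\
\dia{h}&\Rightarrow\dia{hh}\wedge\textstyle\bigvee_{i\neq j}\big(\dia{p[\ch_i]}\wedge\dia{q[\ch_j]}\big),\label{c2}\\
\dia{a_i}&\Rightarrow\dia{(p^-\cup q^-)h}\qquad(i=1,2,3).\label{c3}
\end{align}
Let $\Gamma$ be a graph without isolated vertices. Let $K$ consist of the vertices of $\Gamma$ and, for each edge $uv$ of $\Gamma$, a node $w_{uv}$ with a $p$-edge to $u$ and a $q$-edge to $v$. Obtain $G$ from $K$ by adding a directed $h$-cycle through the nodes $w_{uv}$, and loops $a_1,a_2,a_3$ at each vertex.

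If $f$ is a proper 3-colouring of $\Gamma$, keeping only the loop $a_{f(u)}$ at each $u$ gives a consistent graph $G_f$ with $K\subsetneq G_f\subseteq G$. Conversely, take a consistent subgraph of $G$ that is not contained in $K$. It has an $h$-edge by~\eqref{c3}. By~\eqref{c2}, it has the whole cycle and describes a proper 3-colouring.

Thus $K$ is the only subset repair of $G$ if $\Gamma$ is not 3-colourable, and it is not a $\oplus$-repair otherwise. This proves the first and third lower bounds. Membership in coNP follows by guessing a graph in between.

Finally, let $G'$ be $\Gamma$ with its edges oriented and labelled $e$. A consistent superset of $G'$ yields a proper 3-colouring by~\eqref{c1}, and $G'\cup G_f$ is consistent whenever $f$ is proper.
\end{proof}

Nevertheless, the following holds.

\begin{theorem}\label{thm:main}
For every fixed shallow set $R$, the problem $\oplus$\textsc{-Repair}$(R)$ can be solved in polynomial time.
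\end{theorem}

The proof assigns to each node a \emph{profile}, which records what the negated tests can see of it. Once profiles are fixed, all expressions behave monotonically. The algorithm fixes them one at a time, in such a way that no consistent graph between the input and the output can give a node a different profile.

\paragraph{Profiles}
Let $C$ be the set of values mentioned in $R$, and let $W$ consist of $C$ and the values of the input $G$. All graphs in the proof have their values in $W$. For a node $v$ of a graph $H$ and a step $\ell$, let $N_\ell$ be the set of values of the $\ell$-successors of $v$. The \emph{profile} of $v$ in $H$ has one entry for each step $\ell$:
\begin{itemize}
\item If $R$ negates no comparison test, the entry consists of $N_\ell\cap C$ and a bit that is $1$ when $N_\ell\not\subseteq C$.
\item Otherwise, let $C_v=C\cup\{D(v)\}$. The entry consists of $N_\ell\cap C_v$ and $N_\ell\setminus C_v$, where the latter set is replaced by a symbol $\top$ if it has at least two elements.
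\end{itemize}
We order the possible profiles for a given value componentwise, with $0<1$ and with $\top$ above all sets. They form a join-semilattice. The profile of $v$ is the join of the \emph{contributions} of its incident edges, the contribution of an edge being the profile that this edge alone gives to $v$.

The \emph{type} of a node is the pair of its value and its profile. The set $T$ of all types over $W$ has polynomial size. The type of a node determines each test that is negated in $R$. For label tests, this is because $\delta$ does not distinguish values outside $C$. For comparisons with $\epsilon$ it is immediate. The test $\dia{\ell\neq\ell'}$ holds exactly when $N_\ell$ and $N_{\ell'}$ are non-empty and their union has at least two elements.

By a \emph{subexpression of $R$} we mean a subexpression of one of the expressions $\varphi$ or $\alpha$ in Definition~\ref{def:shallow}. A map between graphs \emph{preserves} an expression if it sends the nodes, or pairs, that satisfy it to nodes, or pairs, that satisfy it.

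\begin{lemma}[Preservation]\label{lem:pres}
Let $f:V_H\to V_{H'}$ send edges to edges with the same label.
\begin{enumerate}
\item[(a)] If $f$ preserves the node subexpressions of $R$, it preserves the path subexpressions of $R$.
\item[(b)] If $f$ preserves types, it preserves all subexpressions of $R$.
\item[(c)] Suppose that $H'=f(H)$, and that $f$ preserves values and identifies only nodes of equal type. Then $f$ preserves types, and $H\models R$ implies $H'\models R$.
\end{enumerate}
\end{lemma}

The proof is a structural induction, given in the Appendix.

Suppose that each node $y$ of a graph $U$ is given a \emph{declared profile} and a \emph{requirement}. A requirement is a disjunction of conjunctions of node subexpressions of $R$, and it is true unless otherwise stated. A subgraph of $U$ is \emph{admissible} if it satisfies the node and edge constraints of $R$, and each of its nodes has the declared profile and satisfies its requirement.

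\begin{lemma}\label{lem:largest}
There is a largest admissible subgraph of $U$, and it can be computed in polynomial time.
\end{lemma}

\begin{proof}
First delete each edge whose contribution to an endpoint is not below or equal to the declared profile of that endpoint. Then evaluate negated tests according to the declared profiles instead of the actual ones. Under this reading, all subexpressions of $R$ are monotone in the subgraph. Repeatedly delete any edge that violates an edge constraint, and any node, with its edges, that violates a node constraint or its requirement or has a profile strictly below the declared one.

On an admissible subgraph the two readings agree, so by monotonicity none of its facts is ever deleted. When the process stops, all profiles are as declared, so what remains is admissible.
\end{proof}

\paragraph{Completing partial decisions}
A \emph{state} is a triple $(K,\tau,\Theta)$, where $K$ is a graph, $\tau$ assigns profiles to some of its nodes, and $\Theta\subseteq T$. A \emph{completion} of the state is a consistent graph $H\supseteq K$ in which each $v\in\dom\tau$ has profile $\tau(v)$ and every other node has its type in $\Theta$. A state is \emph{feasible} if it has a completion.

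Feasibility is NP-hard in general, by the last paragraph of the proof of Proposition~\ref{prop:onesided}. It becomes tractable when $\dom\tau$ is a vertex cover of $K$.

\begin{lemma}\label{lem:oracle}
Given a state in which every edge of $K$ has an endpoint in $\dom\tau$, one can decide feasibility in polynomial time, and compute a completion if there is one.
\end{lemma}

\begin{proof}
Put $X=\dom\tau$. Let $U$ have all possible edges, including loops, on the following nodes:
\begin{itemize}
\item the nodes of $X$, with the profiles declared by $\tau$;
\item a new node $w_\theta$ for each $w\in V_K\setminus X$ and each $\theta\in\Theta$ with value $D(w)$;
\item a new node $u_\theta$ for each $\theta\in\Theta$.
\end{itemize}
The nodes $w_\theta$ and $u_\theta$ take their value and declared profile from $\theta$. Compute the largest admissible subgraph $L$ of $U$. Then look for types $\theta(w)$ such that replacing each $w\in V_K\setminus X$ by $w_{\theta(w)}$ turns $K$ into a subgraph of $L$. Every edge of $K$ has an endpoint in $X$, so these choices are independent and can be made in polynomial time. If they exist, rename each $w_{\theta(w)}$ to $w$. The resulting graph is a completion, except that it may violate pair constraints.

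Conversely, let $H$ be a completion. Let $f$ fix $X$, send each $w\in V_K\setminus X$ of type $\theta$ to $w_\theta$, and send every other node of type $\theta$ to $u_\theta$. By Lemma~\ref{lem:pres}(c), $f(H)$ is admissible. Hence $f(H)\subseteq L$ and the choices exist. This proves the lemma when $R$ has no pair constraints.

Now suppose that $R$ has pair constraints, so that it negates no comparison test. The \emph{kind} of a node consists of three items: its value if that is in $C$ and a symbol $*$ otherwise, its profile, and the set of node subexpressions of $R$ that it satisfies. The number of kinds is constant. A node \emph{covers} a kind if it agrees with the first two items and satisfies at least the listed subexpressions. A \emph{king} of $H$ is a node that is the only one of its kind.

We try all possibilities for the kings of a completion, their kinds, and the set $S$ of kinds of its other nodes. Each king is a node of $K$ or a new node with a value in $W$, so there are polynomially many possibilities up to renaming. For each one that agrees with $\tau$, add the kings to $K$ and to $\dom\tau$, with their guessed profiles. Then run the procedure above with the following requirements: a king must cover its guessed kind, and every other node must cover some kind in $S$. Accept if the resulting graph is a completion of the original state, which can be checked directly.

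We must show that the guess read off a completion $H$ is accepted. By Lemma~\ref{lem:pres}, $f(H)$ is still admissible. So $f(H)\subseteq L$, and $f(v)$ covers in $L$ the kind of $v$. It remains to prove that $L$ satisfies the pair constraints.

Let $y,y'\in V_L$. We can choose $z,z'\in V_H$ whose kinds are covered by $y,y'$, with $z=z'$ exactly when $y=y'$: a king chooses itself, and each kind in $S$ occurs at least twice in $H$. Let $g$ agree with $f$, except that $g(z)=y$ and $g(z')=y'$. Then $g(v)$ covers the kind of $v$ for every $v$. Put $L^+=L\cup g(H)$.

In the present case, contributions do not distinguish values outside $C$. So the image of an edge at $v$ contributes to $g(v)$ at most the profile of $v$, which is the declared profile of $g(v)$. Hence $L^+$ has the same profiles as $L$, and by Lemma~\ref{lem:pres}(b) the inclusion $L\subseteq L^+$ preserves all subexpressions of $R$. It follows that $g:H\to L^+$ preserves node subexpressions, and by Lemma~\ref{lem:pres}(a) it preserves path subexpressions.

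Thus the added edges satisfy the edge constraints, and $L^+$ is admissible. By maximality, $L^+=L$. Every pair constraint holds at $(z,z')$ in $H$, and therefore at $(y,y')$ in $L$.
\end{proof}

\paragraph{The algorithm}
Algorithm~\ref{alg} has three phases. The first decides which facts of $G$ to keep, the second which nodes to insert, and the third which edges to insert. We write $K+e$ for $K$ together with the edge $e$ and its endpoints. In the second phase, $T$ is listed so that $(d,\pi)$ precedes $(d,\pi')$ whenever $\pi'<\pi$. In the third, the declared profiles are the profiles in $H_0$.

\begin{algorithm}[ht]
\caption{$\mathit{Repair}(G,R)$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A data-graph $G$ and a shallow set $R$.
\STATE $K\leftarrow\emptyset$; $\tau\leftarrow\emptyset$; $\Theta\leftarrow T$
\FOR{each node $v$ of $G$}
  \IF{$(K\cup\{v\},\tau,T)$ is feasible}
    \STATE $K\leftarrow K\cup\{v\}$
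    \FOR{each edge $e$ of $G$ incident with $v$}
      \STATE \textbf{if} $(K+e,\tau,T)$ is feasible \textbf{then} $K\leftarrow K+e$
    \ENDFOR
    \STATE $\tau(v)\leftarrow$ a minimal profile $\pi$ such that $(K,\tau[v\mapsto\pi],T)$ is feasible
  \ENDIF
\ENDFOR
\FOR{each $\theta\in T$, larger profiles first}
  \STATE \textbf{if} $(K,\tau,\Theta\setminus\{\theta\})$ is feasible \textbf{then} $\Theta\leftarrow\Theta\setminus\{\theta\}$
\ENDFOR
\STATE $H_0\leftarrow$ a completion of $(K,\tau,\Theta)$ whose nodes outside $K$ are new and have distinct types
\STATE $H\leftarrow H_0$
\FOR{each edge $e$ of $H_0$ that is not in $K$}
  \STATE $L\leftarrow$ the largest admissible subgraph of $H\setminus\{e\}$
  \STATE \textbf{if} $K\subseteq L$ and $L\models R$ \textbf{then} $H\leftarrow L$
\ENDFOR
\RETURN $H$
\end{algorithmic}
\end{algorithm}

The empty graph completes the initial state, and every update keeps the state feasible. In particular, $\tau(v)$ can be chosen, since the profile of $v$ in any completion is a candidate. A completion of a later state also completes each earlier one. Consequently, a node that is rejected in its own iteration cannot enter $K$ afterwards, and $\dom\tau=V_K$ after the first phase. The graph $H_0$ is obtained from any completion by merging the nodes outside $K$ that have equal types, using Lemma~\ref{lem:pres}(c), and renaming them apart from $G$.

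Between iterations of the first phase, every edge of $K$ has an endpoint in $\dom\tau$. During the iteration for $v$, every edge has an endpoint in $\dom\tau\cup\{v\}$, and we can try each profile for $v$. So Lemma~\ref{lem:oracle} decides all the tests, and the algorithm runs in polynomial time.

From now on, $K$, $\tau$ and $\Theta$ denote the final values.

\begin{lemma}\label{lem:first}
Let $H$ be a completion of $(K,\tau,T)$, and let $H'$ be a consistent graph between $G$ and $H$. Then $G\cap H'=K$, and $H'$ is a completion of $(K,\tau,T)$.
\end{lemma}

\begin{proof}
We have $K\subseteq G\cap H\subseteq H'$, and the values of $H'$ are in $W$. We follow the first phase and prove, for each node $v$ of $G$ that lies in $H'$, that $v\in K$, that every edge of $G\cap H'$ at $v$ is in $K$, and that $v$ has profile $\tau(v)$ in $H'$.

By induction, $H'$ agrees with all profiles fixed before the iteration for $v$. So $H'$ itself witnesses the feasibility test for $v$, and the test for each edge of $G\cap H'$ at $v$. All these facts were therefore put in $K$, and they belong to $H$. The other edges of $H'$ at $v$ are not in $G$, so they also belong to $H$.

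Hence the profile of $v$ in $H'$ is at most its profile in $H$, which is $\tau(v)$. The graph $H'$ shows that this profile was a candidate when $\tau(v)$ was chosen. By minimality, it equals $\tau(v)$.
\end{proof}

\begin{lemma}\label{lem:second}
Every completion $H'\subseteq H_0$ of $(K,\tau,T)$ has the same nodes and profiles as $H_0$.
\end{lemma}

\begin{proof}
Only the nodes outside $K$ are in question. Write $u_\theta$ for the one that has type $\theta$ in $H_0$. Suppose that some $u_\theta$ is absent from $H'$ or has a smaller profile there, and take the first such $\theta$ in the order of the second phase.

The nodes $u_\eta$ with $\eta$ before $\theta$ keep their types, which belong to $\Theta\setminus\{\theta\}$. A profile can only decrease in a subgraph, so every other node of $H'$ outside $K$ has a type listed strictly after $\theta$. None of these types had been removed when $\theta$ was examined. Thus $H'$ witnesses the test for removing $\theta$. This contradicts $\theta\in\Theta$.
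\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output $H$ is a completion of $(K,\tau,T)$. Let $H'$ be a consistent graph between $G$ and $H$. By Lemma~\ref{lem:first}, it is a completion with $K\subseteq H'\subseteq H\subseteq H_0$. By Lemma~\ref{lem:second}, it has the nodes and profiles of $H_0$.

Suppose that an edge $e$ of $H$ is not in $H'$. When $e$ was examined in the third phase, $H'$ was an admissible subgraph avoiding $e$. So $K\subseteq H'\subseteq L$. The graphs $H'$ and $L$ have the same nodes and profiles, so $L$ satisfies the pair constraints by Lemma~\ref{lem:pres}(b). Then $e$ was deleted, a contradiction. Hence $H'=H$, and $H$ is a $\oplus$-repair.
\end{proof}

\subsection{Deeper negation}

The usual reductions do not give lower bounds for $\oplus$-repairs. An algorithm can commit to arbitrary colours and then discard the edges that they violate, as in Figure~\ref{fig}. We need colours to which an algorithm cannot commit without solving the instance.

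\begin{theorem}\label{thm:two}
There is a fixed set $R_1$ of two constraints of the form $a\Rightarrow\alpha$ for which $\oplus$\textsc{-Repair}$(R_1)$ is NP-hard. The expressions $\alpha$ have no complement, star, intersection or reference to data. They negate only label tests and tests $\dia{b[\varphi]}$, where $b$ is a label and $\varphi$ is a Boolean combination of label tests.
\end{theorem}

\begin{proof}
We use labels $p,q,b_1,b_2,b_3$, and define
\[
\sigma_i=\dia{b_i[\neg\dia{p}\vee\neg\dia{q}]},\qquad
\col_i=\sigma_i\wedge\bigwedge_{j\neq i}\neg\sigma_j .
\]
The set $R_1$ consists of $a\Rightarrow\bigcup_{i\neq j}[\col_i]\,a\,[\col_j]$ for $a\in\{p,q\}$.

Deciding whether a 4-regular graph $\Gamma$ is 3-colourable is NP-complete~\cite{Dailey}. Orient $\Gamma$ along Euler tours, and label the two edges leaving each vertex $p$ and $q$. The graph $G$ has a disjoint copy $\Gamma^{u,i}$ of this labelled graph for each vertex $u$ and each $i\in\{1,2,3\}$. In addition, every copy of the vertex $u$ has a $b_i$-edge to every node of $\Gamma^{u,i}$.

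Let $H$ be a $\oplus$-repair of $G$. We claim that $\Gamma$ is 3-colourable if and only if $H$ contains some $\Gamma^{u,i}$ entirely. If it does, the expressions $\col_1,\col_2,\col_3$ properly colour that copy.

Suppose instead that $H$ contains no entire copy and that $f$ is a proper 3-colouring. Let $H'\subseteq G$ consist of all nodes, all $b_i$-edges, all edges of the copies $\Gamma^{u,i}$ with $i\neq f(u)$, and those edges of the copies $\Gamma^{u,f(u)}$ that are in $H$. In $H'$, some node of $\Gamma^{u,i}$ lacks an outgoing $p$-edge or $q$-edge exactly when $i=f(u)$. So every copy of $u$ satisfies $\col_{f(u)}$, and $H'\models R_1$. But $H'$ is between $G$ and $H$, and it differs from $H$ because it contains an entire copy. This is a contradiction.
\end{proof}

Call a node expression \emph{modal} if it is built from expressions $c^=$, $c^{\neq}$, $\dia{\ell}$ and $\dia{\ell[\varphi]}$ by Boolean operations, where $\ell$ is a step and $\varphi$ is modal. Its \emph{depth} is the nesting depth of $\dia{\cdot}$. Modal constraints of depth one are shallow, and $R_1$ can be written as a set of modal constraints of depth three.

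At depth two the preceding reduction is unavailable. What a node can see of a neighbour depends on boundedly many one-step tests, so an algorithm can commit to the colours of some nodes. We use the hardness of approximation to show that it cannot commit to enough of them.

\begin{theorem}\label{thm:pcp}
There is a fixed set $R_2$ of modal node constraints of depth two, without inverse steps or data tests, such that $\oplus$\textsc{-Repair}$(R_2)$ is NP-hard under bounded-error randomized reductions. In particular, it has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
We use Petrank's consequence~\cite{Petrank} of the PCP theorem~\cite{ALMSS}: for some $\gamma\in(0,1)$, it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\gamma$ of the edges monochromatic. Put $\eta=e^{-64/\gamma}$, and fix an integer $r$ so large that
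\[
r\geq 64/\gamma,\qquad \eta r\geq4,\qquad r^3(1-\gamma)^r\leq e^{-\gamma r/2}.
\]

\emph{The constraints.}
For $i\in\{1,2,3\}$, let $\Lambda_i$ consist of labels $p_{ijk}$ and $q_{ijk}$, for $1\leq j\leq r^3$ and $1\leq k\leq r$. These are all the labels. A node is \emph{$i$-full} if it has an outgoing edge with each label of $\Lambda_i$. Its \emph{colour} is the least $i$ for which it is $i$-full. If there is none, its colour is the least $i$ for which it has an outgoing edge with a label in $\Lambda_i$. A node without outgoing edges has colour $1$. These properties are expressed by formulas $\mathit{full}_i$ and $\col_c$ of depth one. For each $i$, the set $R_2$ contains
\begin{equation}\label{c4}
\mathit{full}_i\Rightarrow\bigvee_{j}\bigwedge_{k}\bigwedge_{c}\neg\big(\dia{p_{ijk}[\col_c]}\wedge\dia{q_{ijk}[\col_c]}\big).
\end{equation}

\emph{The input.}
Given an instance $\Gamma$, let $V$ have $\deg(u)$ copies of each vertex $u$, and put $N=|V|$. By replacing $\Gamma$ with several disjoint copies, we may assume $N\geq7r^2$. Let $\mu$ be the distribution on $V\times V$ that picks a uniformly random ordered edge of $\Gamma$ and then a uniformly random copy of each endpoint. Both marginals of $\mu$ are uniform.

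If $\Gamma$ is 3-colourable, some $f:V\to\{1,2,3\}$ gives different colours to every pair in the support of $\mu$. In the other case, every colouring of $V$ gives different colours to a $\mu$-random pair with probability at most $1-\gamma$. To see this, colour each vertex of $\Gamma$ like a random one of its copies and take expectations.

The graph $G$ has node set $V$. Independently for all $x\in V$ and all $i,j,k$, draw $(y,z)$ from $\mu$ and add the edges $(x,p_{ijk},y)$ and $(x,q_{ijk},z)$. The $2r$ edges with given $x,i,j$ form a \emph{sample}. The $r^3$ samples with given $x,i$ form the \emph{block} $(x,i)$. There are $3N$ blocks. Put $s=8N/(\gamma r)$.

We show that, with probability at least $1-2^{-N}$, every $\oplus$-repair of $G$ contains at least $s$ entire blocks if $\Gamma$ is 3-colourable, and fewer than $s$ in the other case. This proves the theorem.

\emph{The case far from 3-colourable.}
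A sample is \emph{proper} for a colouring of $V$ if each of its $r$ pairs receives two different colours. For a fixed colouring, each block has a proper sample with probability at most $r^3(1-\gamma)^r\leq e^{-\gamma r/2}$, independently of the others. So the probability that some colouring has at least $s$ such blocks is at most
\[
3^N\,2^{3N}\,e^{-\gamma rs/2}=(24e^{-4})^N<2^{-N}.
\]
By~\eqref{c4}, each block contained in a consistent graph has a sample that is proper for the colours of that graph, extended arbitrarily to $V$. This proves the claim in this case.

\emph{The 3-colourable case.}
A set $B\subseteq V$ \emph{spoils} a block if each sample of the block has an edge ending in $B$. Fix $B$ with $|B|\leq2s$. A $\mu$-random pair meets $B$ with probability at most $32/(\gamma r)\leq1/2$. So a sample avoids $B$ with probability at least $(1-32/(\gamma r))^r\geq\eta$, and a block is spoiled with probability at most $e^{-\eta r^3}$. Put $m=\lceil N/r^2\rceil$. The probability that some such $B$ spoils at least $m$ blocks is at most
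\[
2^N\,2^{3N}\,e^{-\eta r^3m}\leq(16e^{-4})^N<2^{-N}.
\]
Assume that this does not happen. Suppose, for a contradiction, that a $\oplus$-repair $H$ contains fewer than $s$ blocks.

Each node of $H$ has at most one outgoing edge with each label. Otherwise we could keep just one, preferring the edge of $G$. This would preserve all colours and~\eqref{c4}, contrary to minimality. For each node $x$, and each $i$ such that $x$ is $i$-full in $H$, fix an index $j$ that witnesses~\eqref{c4}. Let $P(x)$ be the set of successors of $x$ in $H$ along the corresponding labels $p_{ijk}$ and $q_{ijk}$. Then $|P(x)|\leq6r$. Put $P(x)=\emptyset$ if $x\notin V_H$.

We now build a set $B$ of nodes whose colours we will not change. Initially, $B$ consists of the fewer than $s$ nodes that own a block contained in $H$. While $B$ spoils a block of an unmarked node $x\in V$, mark $x$ and add $\{x\}\cup(P(x)\cap V)$ to $B$. During the first $m$ steps,
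\[
|B|\leq s+7rm\leq s+7N/r+7r\leq s+8N/r\leq2s.
\]
After $m$ steps, $B$ would spoil $m$ blocks. So the process stops earlier, with $|B|\leq2s\leq N/4$.

Define $H'$ on $V\cup V_H$ by giving the outgoing edges of each node.
\begin{itemize}
\item A marked node has the same outgoing edges as in $H$.
\item An unmarked $x\in V$ has its outgoing edges from $G\cap H$, together with the whole block $(x,i)$. Here $i$ is the colour of $x$ in $H$ if $x\in B$, and $i=f(x)$ otherwise. Note that unmarked nodes of $B$ belong to $H$.
\item A node outside $V$ that has colour $i$ in $H$ keeps one outgoing edge with a label in $\Lambda_i$, if it has outgoing edges at all.
\end{itemize}

Every node of $H$ that lies in $B$ or outside $V$ keeps its colour. For an unmarked $x\in B$, this is because any block of $x$ contained in $H$ has index at least the colour of $x$. Every $x\in V\setminus B$ has colour $f(x)$, because it is $i$-full only for $i=f(x)$.

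We check~\eqref{c4} in $H'$. It holds at a marked node $x$ because the nodes of $P(x)$ keep their colours. At an unmarked $x\in V$, all outgoing edges come from $G$, and each block has a sample that avoids $B$. This sample is coloured by $f$, so it is proper. Nodes outside $V$ are not $i$-full for any $i$.

Thus $H'$ is consistent, and by construction it is between $G$ and $H$. It differs from $H$, since each node of the non-empty set $V\setminus B$ has gained an entire block. This contradicts the choice of $H$.
\end{proof}

\subsection{Relational databases}

The same phenomenon occurs in the setting in which repairs were introduced. An \emph{instance} is a finite set of facts over a fixed finite schema of relations of positive arity, and $\oplus$-repairs are defined as before. A \emph{disjunctive dependency} is a constant-free sentence $\forall\bar x\,(\varphi(\bar x)\to\psi(\bar x))$. Its body $\varphi$ is a conjunction of atoms in which all of $\bar x$ occur, and its head $\psi$ is a possibly empty disjunction of conjunctive queries. It is \emph{guarded} if one body atom, the \emph{guard}, contains all of $\bar x$. We impose no acyclicity condition.

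\begin{theorem}\label{thm:rel}
For every fixed finite set of guarded disjunctive dependencies, a $\oplus$-repair can be computed in polynomial time. For some fixed finite set of disjunctive dependencies over binary relations, the problem is NP-hard under bounded-error randomized reductions.
\end{theorem}

\begin{proof}
The \emph{support} of a fact is its set of elements. For an instance $J$, let $J_S$ consist of its facts with support exactly $S$, and $J[S]$ of those with support contained in $S$. A set $P$ of facts is \emph{realizable over $S$} if $P=M[S]$ for some finite model $M$ of the dependencies. When $|S|$ is at most the maximum arity, there are finitely many pairs $(S,P)$ up to isomorphism. We build into the algorithm a table of the realizable pairs, with a model for each.

Given $I$, list the non-empty subsets $S$ of supports of its facts by increasing size. We choose sets $K_S$ of facts with support $S$ in this order. A choice is \emph{permitted} if it is empty, or if together with the facts already chosen on proper subsets of $S$ it is realizable over $S$. Take a permitted $K_S$ for which $K_S\oplus I_S$ is inclusion-minimal. Let $K$ be the union of these sets.

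For each $S$ with $K_S\neq\emptyset$, take from the table a model $M^S$ with $M^S[S]=K[S]$, whose elements outside $S$ are new and private to it. Put $A^S=M^S\setminus K$. Each fact of $A^S$ contains a private element. The instance $K\cup\bigcup_SA^S$ is a model: any fact matching a guard lies in some $M^S$, the facts on the elements of $M^S$ are exactly those of $M^S$, and heads are monotone.

Now go through these sets $S$ once more. Replace each $A^S$ by an inclusion-minimal subset for which the current instance remains a model. Each $A^S$ has constant size, so this takes polynomial time. Call the result $J$.

Let $J'$ be a model between $I$ and $J$. We show by induction that $J'_S=K_S$ for all listed $S$. If this holds for the proper subsets of $S$, then $J'_S$ was a permitted choice, as $J'$ witnesses. Since $J'_S\oplus I_S\subseteq K_S\oplus I_S$, minimality gives equality. Hence $K\subseteq J'\subseteq J$.

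Suppose that $J'\neq J$, and let $S$ be the first set with $J'\cap A^S\neq J\cap A^S$. Add to $J'$ the original sets $A^{S'}$ for all later $S'$. The result is a model. Indeed, a match of a body whose guard lies in one of these sets lies within $M^{S'}$ and is satisfied there. Any other match avoids their private elements, so it is already a match in $J'$ and is satisfied in $J'$. This contradicts the minimality of the subset chosen for $A^S$. So $J$ is a $\oplus$-repair.

For the lower bound, \eqref{c4} is equivalent to the following statement. Whenever $a(x,y_a)$ holds for all $a\in\Lambda_i$, there is a $j$ such that, for all $k$, the elements $y_{p_{ijk}}$ and $y_{q_{ijk}}$ have different colours. The conclusion is a Boolean combination of formulas $\exists z\,b(y_a,z)$. Write it in conjunctive normal form, and move the negative literals of each clause to the body. This gives a finite set of disjunctive dependencies. The proof of Theorem~\ref{thm:pcp} applies to it, with graphs read as sets of edges.
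\end{proof}

\section{Related Work}\label{sec:rel}

Symmetric-difference repairs are due to Arenas, Bertossi and Chomicki~\cite{ABC}. Most complexity results about repairs concern repair checking and consistent query answering~\cite{CM,AK,CFK}. For graph databases, Barcel\'o and Fontaine~\cite{BF} study query answering under all three repair semantics. Repairs by insertion and deletion have also been studied for SHACL~\cite{ADOPSS}.

The closest algorithm for $\oplus$-repairs that we know of is that of Staworko and Chomicki~\cite{SC}. It handles denial constraints and full tuple-generating dependencies, a class for which repair checking is also in polynomial time. That class is incomparable with ours: it allows unguarded bodies, but neither disjunction nor existential quantification. We share with it the idea of considering the input facts greedily. In our setting repair checking is intractable, so the order of the decisions is essential.

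For data-graphs, the closest work is~\cite{ACMPP}, which was later extended to preferred subset and superset repairs~\cite{ACPP,PCPMA}. Lemma~\ref{lem:pres} adapts its monotonicity and contraction lemmas, with types in place of values. Lemma~\ref{lem:largest} adapts its deletion procedure, which is also close to Pratt's elimination method~\cite{Pratt}. The kings in Lemma~\ref{lem:oracle} come from the model theory of two-variable logic~\cite{GKV}.

The last two phases of our algorithm construct one minimal model. Reasoning over all minimal models is much harder, and is undecidable already for the description logic $\mathcal{EL}$~\cite{DMOS}.

\section{Conclusions}\label{sec:con}

Restricting repairs to deletions, or to insertions, can be the very reason why they are hard to find. For fixed shallow constraints, allowing both gives a polynomial-time algorithm, even though recognizing a repair can be coNP-complete. Table~\ref{tab} summarizes the results. For modal node constraints, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, depth one is the largest depth at which every fixed set is tractable.

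\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Fixed constraints & Finding a $\oplus$-repair\\ \hline
Shallow, including positive and modal depth one & PTime (Th.~\ref{thm:main})\\
Edge constraints with negated two-step tests & NP-hard (Th.~\ref{thm:two})\\
Modal node constraints of depth two & NP-hard, randomized (Th.~\ref{thm:pcp})\\ \hline
Guarded disjunctive dependencies & PTime (Th.~\ref{thm:rel})\\
Disjunctive dependencies & NP-hard, randomized (Th.~\ref{thm:rel})\\ \hline
\end{tabular}
\caption{Upper bounds hold for every set in the class, and lower bounds for some set.}
\label{tab}
\end{table}

Our repairs are minimal under inclusion and need not minimize the number of changes. We have not settled the cases in which $\dia{a=b}$ or $\dia{a\cap b}$ may be negated, or in which pair constraints are combined with negated comparison tests. We also do not know whether the reduction of Theorem~\ref{thm:pcp} can be made deterministic.

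\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:pres}]
For (a), we use induction on the path expression. The expression $\epsilon$ is preserved because $f$ is a function. The expressions $\_$, $a$ and $a^-$ are preserved because $f$ sends edges to edges, and $[\varphi]$ is preserved by hypothesis. If $f$ preserves two relations, it preserves their union and intersection. It also preserves their composition, since the image of an intermediate node is an intermediate node. The expressions $\alpha^*$ and $\alpha^{n,m}$ denote unions of compositions.

For (b), we use simultaneous induction on path and node expressions. The path cases are those of (a). The tests $c^=$ and $c^{\neq}$, and all negated tests, are determined by types. Conjunction and disjunction are immediate. For $\dia{\alpha}$, $\dia{\alpha=\beta}$ and $\dia{\alpha\neq\beta}$, the images of the witnessing successors are successors by induction, and they have the same values.

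For (c), the set $N_\ell$ of a node $y$ of $f(H)$ is the union of the sets $N_\ell$ of its preimages. So the profile of $y$ is the join of their profiles, which are all equal. Hence $f$ preserves types. Every node, edge and pair of nodes of $f(H)$ is the image of one in $H$. By (b), the node, edge and pair constraints therefore pass from $H$ to $f(H)$.
\end{proof}

\end{document}
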